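# How Much Can Be Learned under Symmetry? Social Learning from the Immediate Predecessor with Many States

Claude

*Autonomous unpublished manuscript*

Abstract— **We study Bayesian agents who try to match one of $m$ equally likely states, each using a private signal and the preceding agent's action. All pairwise likelihood ratios are at most $(1-\beta)/\beta$. For two states, Lobel, Acemoglu, Dahleh and Ozdaglar showed that symmetry holds learning to the minimum possible level. The corresponding minimum for $m$ states tends to zero as $m$ grows. Suppose that any two states can be exchanged by a symmetry of the signal distribution, and that the equilibrium respects these symmetries. We show that their conclusion extends to three states and to no larger number. We determine the highest limiting accuracy exactly for odd $m$, and up to an exponentially small error for even $m$. It tends to $1-2\beta$. The restriction to symmetric equilibria is necessary: when $m\ge4$ is a power of two, we construct an asymmetric equilibrium with limiting accuracy $1/2$, however weak the signals.**

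## I. Introduction

People who learn from each other's choices often face many alternatives, such as competing products or technologies. If no single piece of evidence can strongly favor one alternative over another, an isolated individual will rarely pick the right one. We ask how much better a society can do when each member sees only the choice made just before her own.

Banerjee [3] and Bikhchandani et al. [4] showed that rational agents may herd on a wrong action, and Smith and Sørensen [19] tied the failure of learning to bounded private beliefs. Lobel, Acemoglu, Dahleh and Ozdaglar [14] studied two states and agents who observe only their immediate predecessor. When private beliefs range from $\beta$ to $1-\beta$, the limiting probability of a correct action is at least $1-\beta$. They proved that under symmetry it is exactly $1-\beta$. Society then does as well as one agent with the strongest possible signal, and no better.

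In this paper we determine how far that conclusion survives with $m$ equally likely states. Put $\varepsilon=\beta/(1-\beta)$, and suppose that all pairwise likelihood ratios lie in $[\varepsilon,1/\varepsilon]$. Define

$$D_m=\frac1{1+(m-1)\varepsilon},\qquad C_m=\Big(\sum_{a\in\mathbb Z_m}\varepsilon^{|a|}\Big)^{-1},$$

where $|a|$ is the distance from $a$ to $0$ on a circle of $m$ points. Summing the series gives

$$C_{2h}=\frac{1-2\beta}{1-\varepsilon^h},\qquad C_{2h+1}=\frac{1-2\beta}{1-2\beta\varepsilon^h}.\tag{1}$$

No private signal gives any state a probability above $D_m$. This is also the minimum amount of learning when the likelihood ratio bound is tight for every pair of states.

Our main results assume that any two states can be exchanged by a symmetry of the signals, and that the equilibrium is symmetric. The second condition is automatic when private beliefs have a density. First, accuracy never exceeds $C_m$ for odd $m$, or $C_{2\lceil m/4\rceil}$ for even $m$. Second, for every $m$ and $\beta$ there is a finite signal distribution under which accuracy converges to $C_m$. Thus this symmetry forces minimal learning if and only if $m\le3$, and the best limiting accuracy tends to $1-2\beta$ as $m$ grows. For example, with $\beta=0.1$ and $101$ states, the strongest signal identifies the state with probability below $0.083$, while society can reach about $0.8$ and no more. Finally, when $m\ge4$ is a power of two, we give an example in which asymmetric tie-breaking yields limiting accuracy $1/2$, for any $\beta<1/2$.

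The lower bound of [14] has been extended to general networks by Lobel and Sadler [15], building on [1], and to general states and preferences by Kartik et al. [11]. These welfare guarantees do not say by how much they can be exceeded. In the other direction, Chen [5] bounds accuracy by $1/(1+\varepsilon^2)$ for two states, in a class of networks that includes ours. The literature on testing with finite memory [6], [10], [12], [13], [18] lets a designer choose the updating rules, whereas our examples must be equilibria. The profile $\varepsilon^{|a|}$ is familiar from the geometric mechanism in differential privacy [8], and constants of the same form as $C_m$ bound the utility of private mechanisms on a given symmetric graph [2]. Our model specifies no graph on the states. The circle emerges as the optimal arrangement.

Sections II and III describe the model and its symmetries. Section IV develops a majorization bound on the evolution of beliefs. Section V contains the upper bounds and the examples.

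## II. The Model

The state $a$ is uniformly distributed on a set $X$ of size $m\ge2$, one of whose elements is labeled $0$. Agents $n=1,2,\dots$ act in order. Agent $n$ observes a private signal $s_n$ and, if $n\ge2$, the action $x_{n-1}$. She chooses $x_n\in X$, and her payoff is $1$ if $x_n=a$ and $0$ otherwise. Given the state, the signals are independent and identically distributed.

Strategies may be mixed. An *equilibrium* is a sequence of strategies in which each agent maximizes her expected payoff. Because an agent can copy her predecessor, $P(x_n=a)$ is nondecreasing in equilibrium.

*Definition 1: (Limiting Accuracy)* The limiting accuracy of an equilibrium is $\alpha=\lim_n P(x_n=a)$.

## III. Private Beliefs

The private belief $p_n$ is the conditional distribution of the state given $s_n$. It is a sufficient statistic, so we write strategies as $\sigma_n(y\mid x,p)$, the probability of action $y$ given the observed action $x$ and the belief $p$.

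Let $G$ be the unconditional law of $p_n$. By Bayes' rule, its law in state $a$ is $m\,p(a)\,dG(p)$, and

$$m\int p(a)\,dG(p)=1\quad\text{for all }a.\tag{2}$$

Conversely, every $G$ satisfying (2) arises from a signal, namely $p$ itself.

Fix $\beta\in(0,1/2)$, and let $\varepsilon=\beta/(1-\beta)$ and $M=1/\varepsilon$. The following assumption is in force throughout.

*Assumption 1: (Bounded Beliefs)* Almost surely, $p(a)\le Mp(b)$ for all $a,b\in X$.

We call $G$ *tight* if the essential supremum of $p(a)/p(b)$ equals $M$ for all $a\ne b$.

*Definition 2: (Symmetry)* Let $\Gamma$ be a group of permutations of $X$, acting on beliefs by $(gp)(ga)=p(a)$. It is a *symmetry group* of $G$ if it preserves $G$. An equilibrium is *symmetric* if $\sigma_n(gy\mid gx,gp)=\sigma_n(y\mid x,p)$ for all $n$ and $g\in\Gamma$, with $x$ omitted when $n=1$.

*Assumption 2: (Pairwise Symmetry)* $G$ has a symmetry group $\Gamma$ such that, for all $a,b\in X$, some $g\in\Gamma$ satisfies $ga=b$ and $gb=a$.

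For $m=2$ this is the symmetry between the states considered in [14]. For larger $m$, the permutation exchanging $a$ and $b$ may move other states. The rotations and reflections of a circle provide an example.

*Lemma 1:* For every symmetry group of $G$, a symmetric equilibrium exists. If $G$ has a density on the simplex, every equilibrium agrees with it almost surely.

*Proof:* Let each agent randomize uniformly over her best responses. By induction, this equilibrium is symmetric. An action observed with positive probability has positive probability in every state, so the private beliefs that produce ties lie in finitely many hyperplanes. These are null sets when $G$ has a density. ■

## IV. Evolution of the Process

In this section, $\Gamma$ is a transitive symmetry group and the equilibrium is symmetric. Define

$$Q_n(a,x)=P(x_n=x\mid a),\qquad \mu_n(a)=Q_n(a,0).$$

We have $Q_n(ga,gx)=Q_n(a,x)$, and each action has unconditional probability $1/m$. Hence the *profile* $\mu_n$ is the posterior after observing $x_n=0$, and $\mu_n(0)=P(x_n=a)$. All its entries are positive. We take $\mu_0$ to be uniform.

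Write $\mu p$ for the entrywise product, and $\mu(F)=\sum_{a\in F}\mu(a)$. For a family $\mathcal F$ of subsets of $X$, put

$$\Phi_{\mathcal F}(\mu)=m\int\max_{F\in\mathcal F}(\mu p)(F)\,dG(p).$$

This function is continuous and convex. We write $\Phi_k$ when $\mathcal F$ consists of all sets of size $k$.

*Lemma 2:* If $\mathcal F$ is $\Gamma$-invariant, then

$$\max_{F\in\mathcal F}\mu_n(F)\le\Phi_{\mathcal F}(\mu_{n-1}).$$

Moreover, $\mu_n(0)=\Phi_1(\mu_{n-1})$, and $\mu_n(0)$ is a largest entry of $\mu_n$.

*Proof:* Consider an observer who must name a member of $\mathcal F$ containing the state. By symmetry, the left side is her best success probability when she sees $x_n$. The right side is her best success probability when she sees $(x_{n-1},p_n)$, from which she can simulate $x_n$. For singletons, the latter problem is the one that agent $n$ solves. This gives $\mu_n(0)=\Phi_1(\mu_{n-1})\ge\max_a\mu_n(a)$. ■

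Let $T_k(\mu)$ be the sum of the $k$ largest entries of $\mu$. For probability vectors, write $\mu\prec\gamma$ if $T_k(\mu)\le T_k(\gamma)$ for every $k$. We use the classical fact that $\mu\prec\gamma$ if and only if $\mu$ is a convex combination of rearrangements of $\gamma$ (see [17]). The uniform vector satisfies $\mu_0\prec\gamma$ for every $\gamma$.

*Lemma 3:* Let $\gamma_1\ge\dots\ge\gamma_m$ be a probability vector. If $\mu_{n-1}\prec\gamma$ and $\gamma_{k+1}\le\varepsilon\gamma_k$, then $T_k(\mu_n)\le T_k(\gamma)$.

*Proof:* Let $\nu$ be a rearrangement of $\gamma$, and let $F$ carry its $k$ largest entries. By Assumption 1, $F$ also carries the $k$ largest entries of $\nu p$, almost surely. Eq. (2) gives $\Phi_k(\nu)=\nu(F)=T_k(\gamma)$. By convexity, $\Phi_k(\mu_{n-1})\le T_k(\gamma)$, and Lemma 2 applies. ■

*Lemma 4:* Suppose that $\Gamma$ preserves a partition of $X$ into $q$ blocks. For every $n$, any $j$ blocks have total $\mu_n$-mass at most $(1-\varepsilon^j)/(1-\varepsilon^q)$.

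*Proof:* Let $\bar\mu_n$ be the vector of block masses, and let $\gamma$ be the probability vector proportional to $(1,\varepsilon,\dots,\varepsilon^{q-1})$. We show by induction that $\bar\mu_n\prec\gamma$. The blocks have equal size, so this holds for $n=0$.

For a block $B$, put $\bar p(B)=(\mu_{n-1}p)(B)/\mu_{n-1}(B)$. These averages satisfy $\bar p(B)\le M\bar p(B')$ and $m\int\bar p(B)\,dG=1$. Applied to unions of $j$ blocks, Lemma 2 gives

$$T_j(\bar\mu_n)\le m\int T_j(\bar\mu_{n-1}\bar p)\,dG.$$

With $\bar p$ held fixed, the right side is convex in $\bar\mu_{n-1}$. As in Lemma 3, it equals $T_j(\gamma)$ at every rearrangement of $\gamma$. ■

Taking singletons as blocks shows that transitivity alone implies

$$\alpha\le\frac{1-\varepsilon}{1-\varepsilon^m}.\tag{3}$$

## V. Convergence Analysis

### A. The Minimum Amount of Learning

We begin with the benchmark. The inequality below is an instance of the welfare bound in [11], and we include its short proof. Recall that a group is *doubly transitive* if it can send any ordered pair of distinct states to any other.

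*Proposition 1:* Let $G$ be tight, with a transitive symmetry group $\Gamma$. Every symmetric equilibrium has $\alpha\ge D_m$. If $\Gamma$ is doubly transitive, then $\alpha=D_m$.

*Proof:* By Lemma 2, a limit point $\mu$ of $\{\mu_n\}$ satisfies $\Phi_1(\mu)=\mu(0)=\alpha$. By (2), this forces $\mu(a)p(a)\le\mu(0)p(0)$ almost surely. Tightness gives $\mu(a)\le\varepsilon\mu(0)$ for $a\ne0$, so $\alpha\ge D_m$.

Under double transitivity, $\mu_n$ is constant away from $0$. Hence $\mu_n\prec D_m(1,\varepsilon,\dots,\varepsilon)$ if and only if $\mu_n(0)\le D_m$. Lemma 3 with $k=1$ shows that this property passes from $n-1$ to $n$. ■

For example, $\alpha=D_m$ when the signal names a state, and names the true one $M$ times as often as any other.

### B. The Limits of Learning under Symmetry

*Proposition 2:* Let Assumptions 1 and 2 hold. In every symmetric equilibrium, and for every $n$,

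$$P(x_n=a)\le\begin{cases}C_m,&m\text{ odd},\\ C_{2\lceil m/4\rceil},&m\text{ even}.\end{cases}$$

The even case uses two known facts about graphs. Write $\partial A$ for the set of edges with exactly one endpoint in $A$.

*Lemma 5:* Consider a connected, vertex-transitive and edge-transitive graph with $b$ vertices and degree $d$.

(i) Every nonempty proper vertex set $A$ has $|\partial A|\ge d$.

(ii) If $|\partial A|=d$ for some $A$ with $2\le|A|\le b-2$, the graph is a cycle.

*Proof:* Part (i) is Mader's theorem [16]; see also [9, Section 3.3]. Part (ii) is due to Tindell [20], and we recall the standard argument.

Take a smallest such $A$, so that $|A|\le b/2$. It contains an edge, since otherwise $|\partial A|\ge2d$. Apply an automorphism sending that edge into $\partial A$, and let $A'$ be the image of $A$. The sets $A\cap A'$, $A\cup A'$, $A\setminus A'$ and $A'\setminus A$ are nonempty and proper. Counting edges gives

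$$|\partial(A\cap A')|+|\partial(A\cup A')|\le2d,\qquad |\partial(A\setminus A')|+|\partial(A'\setminus A)|\le2d.$$

By (i), all four terms equal $d$. Minimality makes $A\cap A'$ and $A\setminus A'$ singletons. Thus $A$ is an edge, so $2d-2=d$ and $d=2$. ■

*Proof of Proposition 2:* Assumption 2 implies that $\Gamma$ is transitive and that

$$Q_n(a,x)=Q_n(x,a).\tag{4}$$

For $m=2h+1$, let

$$\gamma=C_m(1,\varepsilon,\varepsilon,\dots,\varepsilon^h,\varepsilon^h).$$

For even $m$, let $r=\lceil m/4\rceil$ and

$$\gamma=C_{2r}(1,\varepsilon,\varepsilon,\dots,\varepsilon^{r-1},\varepsilon^{r-1},\varepsilon^r,0,\dots,0),$$

a vector with $2r$ positive entries. It suffices to prove $\mu_n\prec\gamma$ by induction. Assume that $\mu_{n-1}\prec\gamma$.

*Step 1:* Lemma 3 gives $T_k(\mu_n)\le T_k(\gamma)$ for odd $k<m$. The inequality is trivial when $T_k(\gamma)=1$. Every remaining $k$ is even and satisfies $\gamma_k=\gamma_{k+1}$. If the $k$th and $(k+1)$st largest entries of $\mu_n$ are also equal, then $T_k=(T_{k-1}+T_{k+1})/2$ for both vectors, and the inequality follows.

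*Step 2:* Let $m$ be odd. For any $t$, join distinct states $a,x$ when $Q_n(a,x)=t$. By (4) and transitivity, this is an undirected regular graph. It has an odd number of vertices, so its degree is even. Each value of $\mu_n$ therefore occurs an even number of times away from $0$. Since $\mu_n(0)$ is largest, the entries of ranks $2j$ and $2j+1$ are equal for every $j$. Step 1 completes the odd case.

*Step 3:* Let $m$ be even. It remains to treat an even $k\le2r-2$ for which the $k$th largest entry $t$ of $\mu_n$ strictly exceeds the next. Put

$$S_x=\{a:Q_n(a,x)\ge t\},\qquad\mathcal F=\{S_x:x\in X\}.$$

Then $|S_x|=k$, $x\in S_x$ and $S_{gx}=gS_x$. By (4), $a\in S_x$ if and only if $x\in S_a$. We must show that

$$\mu_n(S_0)\le T_k(\gamma)=\frac{1-\varepsilon^{k/2}}{1-\varepsilon^r}.\tag{5}$$

Suppose first that $|S_x\setminus S_y|\ne1$ for all $x,y$. Given a rearrangement $\nu$ of $\gamma$, label the states so that $\nu(a_i)=\gamma_i$. Let $A=\{a_1,\dots,a_k\}$, and obtain $A'$ from $A$ by replacing $a_k$ with $a_{k+1}$. At most one of $A,A'$ belongs to $\mathcal F$. Since $\gamma_k=\gamma_{k+1}$, we may choose the labels so that $A'\notin\mathcal F$.

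For each $F\in\mathcal F$, we can then match $A\setminus F$ with $F\setminus A$ without matching $a_k$ to $a_{k+1}$. Every matched pair $(a_i,a_l)$ has $l\ge i+2$, and hence $\gamma_l\le\varepsilon\gamma_i$. It follows that $(\nu p)(F)\le(\nu p)(A)$ almost surely, so $\Phi_{\mathcal F}(\nu)\le T_k(\gamma)$. Convexity and Lemma 2 give (5).

*Step 4:* Suppose instead that $|S_x\setminus S_y|=1$ for some $x,y$. Form the graph whose edges are the $\Gamma$-images of $\{x,y\}$, and let $d$ be its degree. Its components form a $\Gamma$-invariant partition into $q$ blocks of size $b\ge2$. Each component is vertex-transitive and edge-transitive.

An edge $\{x',y'\}$ lies in $\partial S_u$ exactly when $u$ lies in the symmetric difference of $S_{x'}$ and $S_{y'}$. There are two such $u$. Summing over the $md/2$ edges gives $|\partial S_0|=d$. By Lemma 5(i), $S_0$ consists of $j$ whole blocks, for some $j\ge0$, and a nonempty proper part of exactly one further block $B$.

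We claim that $j\ge1$. Otherwise $0\in B$, and $S_u\subset B$ for every $u\in B$. There are two possibilities.

- If $k=b-1$, pair each $u\in B$ with the unique element of $B\setminus S_u$. This is a perfect matching of a set of odd size, which is impossible.
- If $k\le b-2$, Lemma 5(ii) shows that $B$ is a cycle, and $S_0$ is a proper arc containing $0$. By edge-transitivity and Assumption 2, some element of $\Gamma$ fixes $0$ and exchanges its two neighbors. It reflects the cycle and preserves $S_0$. Hence $k$ is odd, a contradiction.

Now $k\ge jb+1$, $j\ge1$ and $k$ is even. Therefore $j+1\le k/2$ and $(j+1)b\le2(k-1)$. Lemma 4 gives

$$\mu_n(S_0)\le\frac{1-\varepsilon^{j+1}}{1-\varepsilon^q}.$$

If $q\ge r$, this implies (5). If $q<r$, put $\tau=k/(2r)<1$. Since $m\ge4r-2$,

$$\frac{j+1}q\le\frac{2(k-1)}m\le\tau.$$

By concavity of $u^\tau$, the ratio $(1-u^\tau)/(1-u)$ is nonincreasing on $(0,1)$. Thus

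$$\mu_n(S_0)\le\frac{1-\varepsilon^{q\tau}}{1-\varepsilon^q}\le\frac{1-\varepsilon^{r\tau}}{1-\varepsilon^r},$$

which is (5). ■

The claim in Step 4 shows that its case cannot arise for $k=2$. When $m=4$ we may therefore take $r=2$, and the bound improves to $C_4$.

### C. Learning on a Circle

Arrange the states on a circle, and consider signals that favor a half-circle. If agents move one step whenever the favored half begins next to the observed action, the action drifts toward the truth, with stationary profile $C_m\varepsilon^{|a|}$.

Equilibrium behavior raises two difficulties. Early agents prefer long jumps, and later agents might stop moving before this profile is reached. We add signals that prevent both problems and eventually cease to affect decisions.

*Proposition 3:* For every $m\ge2$ and $\beta\in(0,1/2)$, there is a tight, finitely supported $G$ satisfying Assumptions 1 and 2 under which every symmetric equilibrium has $\alpha=C_m$.

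*Proof:* For $m\le3$ we have $C_m=D_m$, and the example after Proposition 1 applies. For $m\ge4$, let $X=\mathbb Z_m$ and $h=\lfloor m/2\rfloor$, and let $\Gamma$ consist of the rotations and reflections.

For $m=4$, view the states as the corners of a square, labeled by two bits. The signal selects one bit uniformly and reports it with error probability $\beta$. Then $\mu_1$ is proportional to $M,(M+1)/2,1$ at distances $0,1,2$. Whenever the profile strictly decreases with distance and $M\mu(1)>\mu(0)$, the unique best response is to adopt the reported bit and copy the other. Under this rule,

$$\mu_n(a)=2^{1-n}\mu_1(a)+(1-2^{1-n})C_4\varepsilon^{|a|},$$

because $2^{1-n}$ is the probability that all reports so far concern the same bit. These profiles satisfy both conditions, so $\alpha=C_4$.

Now let $m\ge5$, and fix $L\in(1,\sqrt M)$. Each signal has a coefficient $c$ and a weight function $w$, and occurs in state $a$ with probability $c\,w(a)$. For each $s\in X$ there is one signal of each of the first three kinds below.

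| Signal | Weights different from $1$ | Coefficient |
|---|---|---|
| Wide peak at $s$ | $w(s)=M,\ w(s\pm1)=\sqrt M$ | $\omega$ |
| Narrow peak at $s$ | $w(s)=M,\ w(s\pm1)=L$ | $\theta$ |
| Arc at $s$ | $w=M$ on $\{s,\dots,s+h-1\}$ | $\eta$ |
| Null signal | none | $\eta$ |

We first choose $\theta>0$ small, and then $\eta>0$ small. The coefficient $\omega>0$ makes the probabilities sum to one. This distribution is $\Gamma$-invariant, satisfies Assumption 1, and is tight because of the arcs.

Write $v_j=v_{-j}$ for the entries of a profile. Let $\mathcal R$ be the set of profiles for which all the following quantities are strictly positive:

$$e_j=v_{j+1}-\varepsilon v_j\ \ (0\le j<h),\qquad u_j=\varepsilon v_0-v_j\ \ (2\le j\le h),\qquad z=\sqrt\varepsilon\,v_0-v_1.$$

We will use one computation repeatedly. Suppose that an agent who observes $0$ moves to $1$, instead of copying, on a signal $(c,w)$, and acts likewise in all rotated and reflected situations. The offset $a-x$ has law $v$. From the value $j$, it falls by one with probability $cw(j)$ and rises by one with probability $cw(-j)$. This *move* therefore adds $c\,\Delta v$ to the profile, where

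$$\Delta v_j=J_j-J_{j-1},\qquad J_j=w(j+1)v_{j+1}-w(-j)v_j.\tag{6}$$

Here $J_{-1}=-J_0$. Also, $J_h=0$ for odd $m$ and $J_h=-J_{h-1}$ for even $m$. By linearity,

$$\begin{aligned}\Delta e_j&=J_{j+1}-(1+\varepsilon)J_j+\varepsilon J_{j-1},\\ \Delta u_j&=2\varepsilon J_0-J_j+J_{j-1},\\ \Delta z&=(1+2\sqrt\varepsilon)J_0-J_1.\end{aligned}\tag{7}$$

*Step 1: The profile $\mu_2$ lies in $\mathcal R$.* On receiving a peak, the first agent chooses its center. As $\eta\to0$, her profile converges to a vector $\varphi$ proportional to $(M,\ell,1,\dots,1)$, indexed by distance. Here

$$\ell=\frac{\omega\sqrt M+\theta L}{\omega+\theta}\in(L,\sqrt M),$$

with $\omega$ taken at its limiting value. For $\eta>0$, the null signal ensures the strict inequality $M\mu_1(s)>\mu_1(0)$ for every $s$.

Suppose that agent 2 observes $0$ and a peak at $s$. She maximizes $\mu_1(y)w(y)$. In the normalization above, action $0$ has limiting score at least $M$, while any action other than $0,s$ has limiting score at most $\ell\sqrt M<M$. For small $\eta$, she therefore chooses $0$ or $s$. If $|s|\ge2$, she chooses $s$, by the strict inequality above. If $|s|=1$, she chooses $s$ for a narrow peak and $0$ for a wide peak, since $L<\ell<\sqrt M$.

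In the limit $\eta\to0$, always choosing the center would give the profile $\varphi$. The limit of $\mu_2$ is therefore obtained by subtracting from $\varphi$ the effect of the wide-peak move. Put $\kappa=\omega(\sqrt M-\ell)>0$. By (6), this limit is proportional to

$$v_0=M(1+2\kappa),\quad v_1=\ell-(M+1)\kappa,\quad v_2=1+\kappa,\quad v_j=1\ \ (3\le j\le h).$$

This vector has $u_j>0$ and $z>0$. As $\theta\to0$ it tends to $(M,\sqrt M,1,\dots,1)$, so it also has $e_j>0$ for small $\theta$. Choices on arcs and on the null signal contribute only $O(\eta)$. Hence, for small $\eta$, every symmetric equilibrium has $\mu_2\in\mathcal R$.

*Step 2: Best responses in $\mathcal R$.* Consider an agent who observes $0$. Since $u_j>0$, every action at distance at least two is strictly worse than $0$. Since $z>0$, action $1$ is strictly worse than $0$ unless $w(1)/w(0)>\sqrt M$. Only the arc at $1$ and the narrow peak at $1$ have such a ratio, and neither has $w(-1)>w(0)$.

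The arc strictly induces a move, since $e_0>0$. The narrow peak can induce a move only if $Mv_1\ge Lv_0$. Thus the next profile is

$$v+\eta\,\Delta^{\rm arc}v+\theta'\Delta^{\rm narrow}v,\tag{8}$$

where $0\le\theta'\le\theta$, and $\theta'=0$ if $Mv_1<Lv_0$.

*Step 3: The profile stays in $\mathcal R$.* We show that there is a constant $K=K(M,L)$ such that each quantity $f$ defining $\mathcal R$ satisfies

$$\Delta f\ge-Kf\tag{9}$$

for each move that can occur. By (8), the condition $K(\eta+\theta)<1$ then makes $\mathcal R$ invariant.

*The arc move.* Here $J_j=Me_j>0$ for $0\le j<h$. Eq. (7), together with the values of $J_{-1}$ and $J_h$, gives $\Delta e_j\ge-4Me_j$ and $\Delta u_h\ge0$. For $2\le j<h$, we have $Mv_{j+1}<v_0$ and $v_{j-1}\le\varepsilon v_0+e_0$, so

$$\Delta u_j\ge e_0-(M+1)u_j.$$

Finally, $Mv_2<v_0$ and $(M+1)\sqrt\varepsilon\ge2$ give

$$\Delta z\ge J_0-J_1\ge(M+1)v_1-2v_0\ge-(M+1)z.$$

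*The narrow-peak move.* Here

$$J_0=Mv_1-Lv_0\ge0,\qquad J_1=Lv_2-v_1=-Lu_2-\varepsilon J_0<0,$$

and $J_j=v_{j+1}-v_j$ for $2\le j<h$. In particular, $\Delta z\ge0$.

We have $J_j\le u_j$ for $2\le j\le h$, and $J_{j-1}\ge-u_j$ for $3\le j\le h$. Consequently $\Delta u_2\ge-(L+1)u_2$, and $\Delta u_j\ge-2u_j$ for $j\ge3$.

Inequality (9) holds for $e_0$ because $e_0\ge(L-1)\varepsilon v_0$ and $|\Delta e_0|\le4Mv_0$.

For $1\le j<h$, we use

$$J_{j+1}\ge-\varepsilon(1-\varepsilon)v_j-e_j.\tag{10}$$

This follows from $v_{j+2}>\varepsilon v_{j+1}$ when $j+1<h$, and from the value of $J_h$ otherwise. Since $J_1=Le_1-(1-L\varepsilon)v_1$, Eqs. (7) and (10) give

$$\Delta e_1\ge\big[(1+\varepsilon)(1-L\varepsilon)-\varepsilon(1-\varepsilon)\big]v_1-(1+2L)e_1.$$

The bracket is nonnegative, because $1-L\varepsilon>1-\sqrt\varepsilon$ and $1+\varepsilon\ge\varepsilon(1+\sqrt\varepsilon)$.

For $2\le j<h$, we have $J_j=e_j-(1-\varepsilon)v_j$ and $\varepsilon J_{j-1}\ge-(1-\varepsilon)v_j$. Substituting these and (10) into (7), the terms in $v_j$ cancel, leaving $\Delta e_j\ge-(2+\varepsilon)e_j$. This proves (9).

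*Step 4: Convergence.* Each update (8) raises $v_0$ by at least $2\eta Me_0$. Since $v_0\le1$, we obtain $e_0\to0$. As $v_0\ge1/m$, eventually

$$Mv_1-Lv_0=Me_0-(L-1)v_0<0,$$

and from then on only the arc move occurs. By (7), for $j+1<h$ the next value of $e_j$ is at least $(1-4M\eta)e_j+\eta Me_{j+1}$. Hence $e_j\to0$ implies $e_{j+1}\to0$. All the $e_j$ therefore vanish in the limit, and $\mu_n(a)\to C_m\varepsilon^{|a|}$. ■

The example does not depend on atoms or on the selection of an equilibrium.

*Proposition 4:* For every $m\ge2$, $\beta\in(0,1/2)$ and $\zeta>0$, there is a $G$ with a density, satisfying Assumptions 1 and 2, whose almost surely unique equilibrium has $\alpha>C_m-\zeta$.

*Proof:* Draw $p$ from the distribution in Proposition 3. Independently, draw $\xi$ uniformly from the convex set of beliefs satisfying Assumption 1. The law $G^\delta$ of $(1-\delta)p+\delta\xi$ has a density, and it satisfies (2) and both assumptions.

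In its symmetric equilibrium, let $\sigma_n^\delta(y\mid x,p)$ be the probability of action $y$, averaged over $\xi$. For each $n$ these are finitely many numbers. Choose a sequence $\delta\to0$ along which they converge for every $n$. The limiting strategies are symmetric, and by induction the profiles $\mu_n^\delta$ converge to the profiles $\mu_n$ that these strategies generate.

An action that is strictly suboptimal in the limit is strictly suboptimal for all $\xi$ once $\delta$ is small. The limit is therefore a symmetric equilibrium of the original example. By monotonicity of accuracy, $\liminf\alpha^\delta\ge\mu_n(0)$ for every $n$. Proposition 3 gives $\mu_n(0)\to C_m$. ■

Propositions 2–4 and Eq. (1) give our main result.

*Corollary 1:* Let $\alpha^*(m,\beta)$ be the supremum of $\alpha$ over distributions satisfying Assumptions 1 and 2 and over their symmetric equilibria. Then

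$$\alpha^*=C_m\ \text{ for odd }m,\qquad C_m\le\alpha^*\le C_{2\lceil m/4\rceil}\ \text{ for even }m.$$

In particular, $\alpha^*(m,\beta)\to1-2\beta$ as $m\to\infty$, and $\alpha^*=D_m$ if and only if $m\le3$. The same statements hold if only distributions with densities are allowed.

### D. Learning without a Symmetric Equilibrium

For weak signals, $1-2\beta$ is close to zero. Our last example shows that an asymmetric equilibrium need not obey this bound. It has pairs of states that no signal distinguishes, and agents use the resulting indifference to record runs of signals. Tests based on runs go back to Cover [6] and Koplowitz [12]; see also [7]. Here the runs are calibrated so that every action is a best response.

*Proposition 5:* Let $m\ge4$ be a power of two, and let $\beta\in(0,1/2)$. There is a $G$ satisfying Assumptions 1 and 2 that has a mixed equilibrium with $\alpha=1/2$.

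*Proof:* Write $X=Z\times\mathbb Z_2$, where $Z$ is a power of $\mathbb Z_2$. Call the first coordinate the *class*, and the second coordinate of an action its *flag*. The signal names the true class with probability $Mc$ and each other class with probability $c$, where $c=1/(M+|Z|-1)$. The translations of $X$ satisfy Assumption 2. Agents are always indifferent about the flag, and their accuracy is half the probability of choosing the right class.

We use strategies that are invariant under translations of $Z$, organized in rounds that begin and end with the flag lowered. At the start of a round, let $\nu$ be the posterior over classes after observing class $0$. We maintain the condition

$$\nu(b)\le\varepsilon\nu(0)\quad\text{for all }b\ne0.\tag{11}$$

It holds initially if the first agent follows her signal and lowers the flag.

Choose $d\ne0$ maximizing $\nu(d)$, and write $\nu(0)/\nu(d)=\rho M^{T-1}$ with $1<\rho\le M$ and an integer $T\ge1$. Let $y$ denote the observed class. The round has $T+1$ agents, of whom the first $T$ copy $y$.

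- The first agent raises the flag if her signal is $y+d$, and otherwise raises it with a fixed probability. This probability is chosen so that raising is $\rho$ times as likely in class $y+d$ as in any other class.
- Each of the next $T-1$ agents leaves the flag raised if and only if she finds it raised and her signal is $y+d$.
- The last agent lowers the flag. She switches to class $y+d$ if she found the flag raised and her signal is $y+d$, and copies $y$ otherwise.

To check incentives, take $y=0$. The flag leaves the odds of any class $b\ne d$ against class $0$ unchanged. A lowered flag does not increase the odds of $d$ against $0$. A raised flag after $t\ge1$ agents makes those odds $M^{t-T}$. By (11), copying is thus optimal for every signal, except when the last agent finds a raised flag. In that case classes $0$ and $d$ are tied before her signal, and her prescribed choice is optimal.

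Let $u\ge c^{T+1}$ be the probability that the round switches from $0$ to $d$ when the true class is not $d$. When the true class is $d$, this probability is $uM\nu(0)/\nu(d)$. After the round, therefore,

$$\nu'(0)=\nu(0)+u(M-1)\nu(0),\qquad \nu'(d)=\nu(d)-u(M-1)\nu(0),$$

and $\nu'(b)=(1-u)\nu(b)+u\nu(b+d)$ for all other $b$. Condition (11) is preserved.

If $\nu(0)$ stayed bounded away from one, the choice of $d$ would keep $T$ bounded, and hence $u$ bounded away from zero. Then $\nu(0)$ would grow geometrically, which is impossible. Thus $\nu(0)\to1$ and $\alpha=1/2$. ■

This example is asymptotically optimal as $\beta\to1/2$, since every equilibrium satisfies $\alpha\le M^2/(1+M^2)$. The two-state argument in [5] carries over as follows. If some state has odds above $M$ against its complement given $x_{n-1}$, agent $n$ chooses it regardless of her signal, and her action adds no information. Otherwise, her signal leaves the odds of every state at most $M^2$. Beliefs given $x_n$ are averages of beliefs given $(x_{n-1},x_n)$, so by induction no odds exceed $M^2$.

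## VI. Conclusions

Under pairwise symmetry of the signals and the equilibrium, the minimal learning result of [14] holds for two and three states and fails for every larger number. As the number of states grows, each private signal becomes almost useless for identifying the state. Observing one predecessor can nevertheless sustain an accuracy of $1-2\beta$, and no larger constant is possible under these assumptions. For an odd number of states, the circle is exactly optimal.

Two questions remain open. We have not determined whether the circle is exactly optimal for even $m\ge6$. Under transitive symmetry alone, Proposition 3 and Eq. (3) locate the best accuracy only to within a factor of $1-\beta$.

## References

[1] Acemoglu D., Dahleh M., Lobel I., and Ozdaglar A., "Bayesian Learning in Social Networks," *Review of Economic Studies*, vol. 78, pp. 1201-1236, 2011.

[2] Alvim M., Andrés M., Chatzikokolakis K., and Palamidessi C., "On the Relation between Differential Privacy and Quantitative Information Flow," *Proceedings of ICALP*, 2011.

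[3] Banerjee A., "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, vol. 107, pp. 797-817, 1992.

[4] Bikhchandani S., Hirshleifer D., and Welch I., "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, vol. 100, pp. 992-1026, 1992.

[5] Chen X., "Comment on 'Bayesian Learning in Social Networks': Social Learning with Bounded Beliefs," arXiv:2612.33492, 2026.

[6] Cover T., "Hypothesis Testing with Finite Statistics," *Annals of Mathematical Statistics*, vol. 40, pp. 828-835, 1969.

[7] Drakopoulos K., Ozdaglar A., and Tsitsiklis J., "On Learning with Finite Memory," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[8] Ghosh A., Roughgarden T., and Sundararajan M., "Universally Utility-Maximizing Privacy Mechanisms," *SIAM Journal on Computing*, vol. 41, 2012.

[9] Godsil C. and Royle G., *Algebraic Graph Theory*, Springer, 2001.

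[10] Hellman M. and Cover T., "Learning with Finite Memory," *Annals of Mathematical Statistics*, vol. 41, pp. 765-782, 1970.

[11] Kartik N., Lee S., Liu T., and Rappoport D., "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, vol. 92, 2024.

[12] Koplowitz J., "Necessary and Sufficient Memory Size for m-Hypothesis Testing," *IEEE Transactions on Information Theory*, vol. 21, 1975.

[13] Leung B. T. K., "Learning in a Small/Big World," arXiv:2009.11917, 2020.

[14] Lobel I., Acemoglu D., Dahleh M., and Ozdaglar A., "Social Learning with Partial Observations," manuscript, MIT.

[15] Lobel I. and Sadler E., "Information Diffusion in Networks through Social Learning," *Theoretical Economics*, vol. 10, pp. 807-851, 2015.

[16] Mader W., "Minimale n-fach kantenzusammenhängende Graphen," *Mathematische Annalen*, vol. 191, pp. 21-28, 1971.

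[17] Marshall A., Olkin I., and Arnold B., *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[18] Shubert B., "Some Remarks on the Finite-Memory K-Hypotheses Problems," Naval Postgraduate School report, 1974.

[19] Smith L. and Sørensen P., "Pathological Outcomes of Observational Learning," *Econometrica*, vol. 68, pp. 371-398, 2000.

[20] Tindell R., "Edge Connectivity Properties of Symmetric Graphs," preprint, Stevens Institute of Technology, 1982.
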